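\documentclass[11pt]{article}
\usepackage{times}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{How Long Does SGD Stay on a Plateau?\\ Trapping and Escape for Duplicated Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
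\maketitle

\begin{abstract}
Duplicating a hidden neuron can turn a local minimum of a neural network into a flat set that contains both local minima and strict saddles \citep{fa00}. These sets are the classical model of training plateaus. The usual account is that Stochastic Gradient Descent (SGD) performs a random walk along the set until it meets a saddle, but how long it stays has remained open. We show that for a small learning rate $\eta$ there is no random walk. SGD follows an explicit deterministic flow along the plateau, and the outcome depends on the splitting matrices of the duplicated neurons. (1) If one of them is negative definite, SGD \emph{escapes} in $\Theta(\eta^{-2})$ steps, for every nondegenerate noise covariance. (2) If all are positive definite and the noise covariance is proportional to the Gauss--Newton matrix up to a factor less than two, SGD is \emph{trapped} for $e^{\Omega(1/\eta)}$ steps, and the copies merge exponentially fast. Both results hold for discrete-time SGD, for any number of copies, and from a neighborhood of every point of the plateau. As an application, we construct one regression problem that traps SGD on two-layer tanh networks of every width. At width two, changing only the variance of the labels releases it.
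\end{abstract}

\section{Introduction}

The training loss of a neural network often stays nearly constant for a long time before it drops again. We study this phenomenon for SGD with a constant learning rate (LR) $\eta$,
\begin{align}\label{eq:sgd}
x_{k+1}=x_k-\eta\nabla\ell(x_k;\xi_k),
\end{align}
where the samples or minibatches $\xi_k$ are i.i.d.\ and $L=\E\,\ell(\cdot\,;\xi)$ is the loss.

\citet{fa00} found a structural source of plateaus. Take a local minimum of a narrow network, and replace a neuron $a\varphi(w)$ by copies with the same incoming weights and with outgoing weights $\lambda_1a,\dots,\lambda_ma$, where $\sum_j\lambda_j=1$. Every choice of the \emph{shares} $\lambda$ gives a critical point of the wider network. If a certain matrix $S$, now called the splitting matrix, is definite, then some choices give local minima and others give strict saddles. We call the region of local minima the \emph{plateau}. No loss barrier separates it from points of lower loss, which is one of the standard arguments for overparametrization \citep{simsek21,petzka21}.

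Gradient descent stops on the plateau, so this argument relies on noise. The classical description is that SGD wanders randomly along the plateau until it reaches the unstable part \citep{amari06,wei08,cousseau08}. However, \citet{sato22} found in a two-neuron model that noise can synchronize the neurons and prolong the plateau, and they expected the effect to be widespread. To our knowledge, neither description has been turned into a theorem on the time that SGD spends on a plateau. We prove such theorems, and find that both polynomial and exponential times occur.

\subsection{Intuitive explanation of the drift between two copies}

Consider two copies $(a_1,w_1)$ and $(a_2,w_2)$. When $w_1=w_2$, every sample gives $a_1$ and $a_2$ the same gradient. Hence SGD has no noise along the plateau, and the shares move only through second-order effects.

The noise does separate the incoming weights, because the gradient of $w_j$ is proportional to $a_j$. So $\delta=w_1-w_2$ fluctuates at scale $\sqrt\eta\,|\lambda_1-\lambda_2|$. Let $Q=(a_1-a_2)^2-|\delta|^2$, an analogue of the balancedness invariant of homogeneous networks \citep{du18}. Expanding one step gives
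\begin{align}\label{eq:intuition}
\E[\Delta Q]\approx\eta\,\delta^\top S\delta-\eta^2(\lambda_1-\lambda_2)^2\tr\Sigma_w,
\end{align}
where $\Sigma_w$ is the noise covariance of $w$ in the narrow network. Both terms have order $\eta^2$, and the second one equalizes the shares.

If $S\prec0$, the first term equalizes them too. In this case equal shares form a saddle, so SGD is carried off the plateau. If $S\succ0$, equal shares form the center of the plateau, and the two terms compete. We will show that when the noise covariance is proportional to the Gauss--Newton matrix, the first term cancels at most half of the second. SGD is then pulled away from every exit.

\subsection{Our Approach: Following the Shares up to the Boundary}

Inside the plateau we add a quadratic correction to the shares that cancels their drift at order $\eta$. The corrected shares are the second-order expansion of the gradient flow limit map used by \citet{katz91} and \citet{li22}. Since there is no tangent noise, the resulting approximation fails only with probability $e^{-\Omega(1/\eta)}$.

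Two difficulties remain. First, the drift involves the stationary covariance of all the parameters, so its sign is unclear. We determine it by viewing the Gauss--Newton part of the Hessian as a feedback loop that cannot amplify the noise. Second, escape takes place at the boundary of the plateau, where the Hessian drops rank and limit theorems for manifolds of minimizers do not apply. We derive a relaxed form of the limiting flow that is valid at every choice of shares. We then prove that it cannot be continued past the boundary, which forces SGD to move away from the flat set.

The \textbf{main contributions} are the following.
\begin{enumerate}
\item In Section~\ref{sec:flow}, we derive the limiting flow of the shares and show that SGD follows it with exponentially small failure probability (Theorem~\ref{thm:flow}).
\item In Section~\ref{sec:implications}, we prove trapping for $e^{\Omega(1/\eta)}$ steps together with merging of the copies (Theorem~\ref{thm:trap}), and escape in $\Theta(\eta^{-2})$ steps (Theorem~\ref{thm:escape}). For one neuron split in two, the results cover every nondegenerate noise covariance, apart from degenerate zeros of an explicit scalar function.
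\item In Section~\ref{sec:example}, we show that traps exist at every width, and that the same loss function can give either outcome (Theorem~\ref{thm:example}).
\end{enumerate}

\section{Related Works}

\paragraph{Plateaus and Duplicated Neurons} Plateaus caused by permutation symmetry were analyzed by \citet{saad95}. The critical sets studied here, and their classification for two copies, are due to \citet{fa00}. Later works treated more copies and deeper networks \citep{fuku19,simsek21,petzka21}, and \citet{wu19} used the splitting matrix to grow networks. \citet{wei08} and \citet{cousseau08} solved approximate averaged dynamics near these sets. \citet{maleknia26} study plateaus of deterministic gradient descent in a minimal model. Results on strict saddles \citep{ge15} do not apply on the plateau, whose points are local minima.

\paragraph{Noise-Induced Collapse} The closest work is that of \citet{sato22}, which combines stability analysis with simulations for a minimal perceptron. \citet{chen23} give a sufficient condition for an invariant set, such as a set of identical neurons, to be locally attractive in a diffusion model of SGD. Our results concern the discrete algorithm, allow starting points far from that invariant set, and bound the exit time. \citet{ziyin24} study noise-induced motion along exact continuous symmetries. Changing the shares is not such a symmetry, which is the reason for the first term of \eqref{eq:intuition}. \citet{gatmiry24} prove that sharpness minimization leads to rank-one features on the manifold of zero loss.

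\paragraph{SGD near a Manifold of Minimizers} \citet{blanc20} showed that noise normal to a manifold of minimizers causes a drift along it. \citet{li22}, building on \citet{katz91}, identified the limit over $\Theta(\eta^{-2})$ steps for general noise and expressed the drift through a Lyapunov operator. The field $V$ below is their drift on our manifold, and convergence in distribution on compact parts of the plateau follows from their theorem. What we add is the sign of the drift, the exponential estimates, the merging of copies, and the analysis at the boundary. We also use two standard tools, passivity of feedback systems \citep{desoer75} and averaging through occupation measures \citep{kurtz92}.

\section{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ never depend on $\eta$ and may change between occurrences. An event holds \emph{with overwhelming probability} if its probability is at least $1-e^{-c/\eta}$ for some $c>0$ and all sufficiently small $\eta$.

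\subsection{The narrow and the wide network}

The \emph{narrow} network has a finite set $U$ of units that will be duplicated. Its parameter is $\theta=(\omega,(a_u,w_u)_{u\in U})$, where $a_u\in\R$ and $\omega$ collects all other weights. Its sample loss is
\[
\ell_0(\theta;\xi)=F\big(\omega,\ (a_u\varphi_u(w_u,\omega;\xi))_{u\in U};\ \xi\big),\qquad L_0=\E\,\ell_0 .
\]
The \emph{wide} network has a set $I_u$ of $m_u\ge2$ copies of each unit $u$. Its parameter is $x=(\omega,(a_j,w_j)_j)$, and its sample loss $\ell$ is obtained by replacing $a_u\varphi_u(w_u,\omega;\xi)$ with $\sum_{j\in I_u}a_j\varphi_u(w_j,\omega;\xi)$.

\begin{assumption}\label{as:smooth}
The sample $\xi$ lies in a compact set. The functions $F$ and $\varphi_u$ are $\mathcal C^4$ in their other arguments, with derivatives jointly continuous in all arguments.
\end{assumption}

\begin{assumption}\label{as:min}
The point $\theta^*$ satisfies $\nabla L_0(\theta^*)=0$ and $H:=\nabla^2L_0(\theta^*)\succ0$. Each \emph{splitting matrix} $S_u:=a_u^*\,\E\langle\partial_uF,\nabla_w^2\varphi_u\rangle$, evaluated at $\theta^*$, is definite. Here $\partial_uF$ is the derivative of $F$ in the output of unit $u$. We call $u$ \emph{positive} if $S_u\succ0$ and \emph{negative} if $S_u\prec0$.
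\end{assumption}

Both assumptions are in force throughout. Note that $a_u^*\ne0$, since otherwise the $w_u$ block of $H$ would vanish. Put
\[
L^*=L_0(\theta^*),\qquad \zeta=\nabla\ell_0(\theta^*;\xi),\qquad \Sigma=\E\,\zeta\zeta^\top,\qquad G=H-\textstyle\bigoplus_uS_u,
\]
where $S_u$ acts on the block $w_u$. Let $\Sigma_u$ and $G_u$ be the $w_u$ diagonal blocks of $\Sigma$ and $G$.

\medskip\noindent{\bf Which networks are covered?} The setting includes the last hidden layer of any smooth network with scalar output. The functions $\varphi_u$ may be vector valued, so minibatches are included. For a two-layer network in which every unit is duplicated, $G$ is the Gauss--Newton matrix. Definiteness of $S_u$ is the case of interest: if $S_u$ is indefinite, then \eqref{eq:twogroups} shows that any share of $u$ outside $\{0,1\}$ gives a strict saddle.

\subsection{The plateau}

For shares $\lambda$ with $\sum_{j\in I_u}\lambda_j=1$ for all $u$, let $x(\lambda)$ be the point with $\omega=\omega^*$, $a_j=\lambda_ja_u^*$ and $w_j=w_u^*$ for $j\in I_u$. These points form an affine space $\cM$. Its normal space $N$ consists of the vectors whose $a_j$ components are equal within each unit. Every $x$ is uniquely $x(\lambda)+z$ with $z\in N$, and then
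\[
a_i-a_j=a_u^*(\lambda_i-\lambda_j)\qquad(i,j\in I_u).
\]
We write $v_j$ for the $w_j$ block of $z$, and $x_k=x(\lambda^{(k)})+z_k$ for the iterates.

Let $J_\lambda$ send a wide direction $(\omega',(a_j',w_j')_j)$ to the narrow direction with blocks $\omega'$, $\sum_{j\in I_u}a'_j$ and $\sum_{j\in I_u}\lambda_jw'_j$. Let $R_\lambda$ act as $\lambda_jS_u$ on each block $w_j$ and as zero elsewhere.

\begin{definition}[Plateau]
The plateau $\cP$ is the set of $\lambda$ such that all shares of each positive unit are positive, and each negative unit has one positive share and $m_u-1$ negative shares.
\end{definition}

\begin{lemma}\label{lem:geometry}
For every $\lambda$ the following hold.
\begin{enumerate}
\item[(a)] $L(x(\lambda))=L^*$, $\nabla\ell(x(\lambda);\xi)=J_\lambda^\top\zeta\in N$, and $H_\lambda:=\nabla^2L(x(\lambda))=J_\lambda^\top GJ_\lambda+R_\lambda$.
\item[(b)] The kernel of $H_\lambda$ in $N$ is spanned by the blocks $w_j$ with $\lambda_j=0$.
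\item[(c)] $H_\lambda\succ0$ on $N$ if $\lambda\in\cP$, and $H_\lambda$ has a negative eigenvalue if $\lambda\notin\overline\cP$.
\end{enumerate}
\end{lemma}

Part (c) is the known classification of these critical points. We include a proof in Appendix~\ref{app:geometry} for completeness.

\section{Limiting Flow on the Plateau}\label{sec:flow}

We first compute the drift of the shares and then state the approximation theorem. The proofs are in Appendices~\ref{app:geometry} and~\ref{app:flow}.

\subsection{Closed form of the drift}

For a symmetric operator $Y$ on $N$, let $\cL_\lambda Y=H_\lambda Y+YH_\lambda$. The noise covariance at $x(\lambda)$ is $\Sigma_\lambda=J_\lambda^\top\Sigma J_\lambda$.

\begin{lemma}\label{lem:gamma}
The integral $\Gamma_\lambda=\int_0^\infty e^{-tH_\lambda}\Sigma_\lambda e^{-tH_\lambda}\,dt$ converges for $\lambda\in\overline\cP$. It is continuous on $\overline\cP$ and smooth on $\cP$, vanishes on $\ker H_\lambda$, and satisfies $\cL_\lambda\Gamma_\lambda=\Sigma_\lambda$.
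\end{lemma}

Let $g_u(z)$ be the $w_u$ block of $GJ_\lambda z$. For $j\in I_u$, define
\begin{align}\label{eq:B}
h_j(z)=g_u(z)^\top v_j+\tfrac12v_j^\top S_uv_j,\qquad
B_{\lambda,j}[zz^\top]=\frac1{(a_u^*)^2}\Big(h_j(z)-\frac1{m_u}\sum_{i\in I_u}h_i(z)\Big),
\end{align}
and extend $B_\lambda=(B_{\lambda,j})_j$ linearly to symmetric operators. The \emph{limiting flow} is
\begin{align}\label{eq:flow}
\frac{d\lambda}{dt}=V(\lambda):=-B_\lambda[\Gamma_\lambda].
\end{align}

The next lemma is the precise form of \eqref{eq:intuition}. Taking $\chi=1$ and $\Gamma=\Gamma_\lambda$ gives an identity for $V$.

\begin{lemma}[Pair identity]\label{lem:pair}
Let $\lambda$ be arbitrary, let $\cL_\lambda\Gamma=\chi\Sigma_\lambda$ for a symmetric $\Gamma$ and a scalar $\chi$, and put $\dot\lambda=-B_\lambda[\Gamma]$. For $i,j\in I_u$, write $D=\lambda_i-\lambda_j$ and $Pz=v_i-v_j$. Then
\begin{align}\label{eq:pair}
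D(\dot\lambda_i-\dot\lambda_j)=-\chi\rho_uD^2+\frac{\lambda_i+\lambda_j}{2(a_u^*)^2}\tr(S_uP\Gamma P^\top),
\qquad\text{where }\rho_u:=\frac{\tr\Sigma_u}{2(a_u^*)^2}.
\end{align}
\end{lemma}

\subsection{Main Result}

From now on, $\lambda(t)$ is the solution of \eqref{eq:flow} from a point $\lambda^0\in\cP$, and $T^\dagger\in(0,\infty]$ is its lifetime in $\cP$.

\begin{theorem}\label{thm:flow}
For every $T<T^\dagger$ and $\eps>0$ there is $r>0$ such that, if $|x_0-x(\lambda^0)|\le r$, then with overwhelming probability
\begin{align}\label{eq:track}
|x_k-x(\lambda(\eta^2k))|\le\eps
\end{align}
for all $k\le T/\eta^2$. If $\lambda(t)$ converges to an asymptotically stable zero of $V$ in $\cP$, then the same statement holds for all $k\le e^{c/\eta}$, for some $c>0$.
\end{theorem}

Thus the probability that the shares stray a fixed distance from the flow is exponentially small. This rules out the random walk description.

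\section{Implications for the Length of a Plateau}\label{sec:implications}

We now treat the two types of plateau. The proofs are in Appendices~\ref{app:trap} and~\ref{app:escape}.

\paragraph{Type I: All Units Positive.} Here $\cP$ is a product of open simplices. Its center $\lambda^\circ$ has shares $1/m_u$.

\begin{condition}\label{cond:noise}
There is $\beta>0$ such that $\Sigma\preceq\beta G$ and $\beta\tr G_u<2\tr\Sigma_u$ for all $u$.
\end{condition}

The condition involves only the narrow network. It holds whenever $G\succ0$ and $\beta_0G\preceq\Sigma\preceq\beta G$ with $\beta<2\beta_0$. For example, consider least squares with a two-layer network $f$, all units duplicated, regression function $f^\circ$, and independent label noise of variance $\sigma^2$. Then
\begin{align}\label{eq:regression}
G=\E[\nabla f\nabla f^\top],\qquad \Sigma=\E\big[(\sigma^2+(f-f^\circ)^2)\nabla f\nabla f^\top\big].
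\end{align}
So the condition holds if $G\succ0$ and $\sup|f-f^\circ|<\sigma$ at $\theta^*$.

\begin{lemma}[Equalization]\label{lem:equalize}
Suppose all units are positive and Condition~\ref{cond:noise} holds. For $\lambda\in\cP$ and $i,j\in I_u$,
\[
(\lambda_i-\lambda_j)(V_i-V_j)\le-\kappa_u(\lambda_i-\lambda_j)^2,\qquad
\kappa_u:=\frac{2\tr\Sigma_u-\beta\tr G_u}{4(a_u^*)^2}>0 .
\]
\end{lemma}

The rate $\kappa_u$ does not depend on the number of copies or on the position on the plateau.

\begin{theorem}[Trapping]\label{thm:trap}
Suppose all units are positive and Condition~\ref{cond:noise} holds. For every $\lambda^0\in\cP$, the flow converges to $\lambda^\circ$. For every $\eps>0$ there are $r,c,C>0$ such that, if $|x_0-x(\lambda^0)|\le r$, there is an event $\mathcal E$ of overwhelming probability with the following properties for all $k\le e^{c/\eta}$.
\begin{enumerate}
\item[(a)] On $\mathcal E$, the bound \eqref{eq:track} holds and $|L(x_k)-L^*|\le\eps$.
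\item[(b)] At step $k$, any two copies of a unit satisfy $\E\big[|(a_i,w_i)-(a_j,w_j)|^4\,\mathbf 1_{\mathcal E}\big]\le Ce^{-c\eta^2k}$.
\end{enumerate}
\end{theorem}

Part (b) says that the wide network collapses onto the narrow one. It establishes, at every width, the synchronization reported by \citet{sato22}.

\paragraph{Type II: Some Unit Negative.} Let $k_\gamma=\min\{k:L(x_k)\le L^*-\gamma\}$. We say that the flow \emph{exits transversally} if $T^\dagger<\infty$, exactly one share $\lambda_j$ vanishes at the limit point $\lambda(T^\dagger)$, and $V_j\ne0$ there.

\begin{theorem}[Escape]\label{thm:escape}
Suppose $\Sigma\succ0$ and $\lambda^0\in\cP$. Define $T^+$ in either of the following ways.
\begin{enumerate}
\item[(a)] If a unit $u$ is negative and $\mu_u$ is its largest negative share in $\lambda^0$, let $T^+=\rho_u^{-1}\ln(1+m_u|\mu_u|)$.
\item[(b)] If all units are negative, or if the flow exits transversally (on a plateau of either type), let $T^+=T^\dagger$.
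\end{enumerate}
Then $T^\dagger\le T^+<\infty$. For every $\eps>0$ there are $\gamma,r>0$ such that, if $|x_0-x(\lambda^0)|\le r$, then with overwhelming probability
\[
T^\dagger-\eps\ \le\ \eta^2k_\gamma\ \le\ T^++\eps .
\]
\end{theorem}

Only the narrow covariance $\Sigma$ is assumed nondegenerate. The covariance $\Sigma_\lambda$ of the wide network is always singular.

\begin{remark}
For one unit split in two, the setting of \citet{fa00}, the flow is scalar. Let $\Sigma\succ0$. If the unit is negative, SGD escapes at time $T^\dagger$. If it is positive, suppose that $V$ has only simple zeros and does not vanish at the endpoints. From any $\lambda^0$ other than a repelling zero, the flow either converges to an attracting zero or exits transversally. Theorem~\ref{thm:flow} gives trapping in the first case, and Theorem~\ref{thm:escape} gives escape at time $T^\dagger$ in the second.
\end{remark}

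\section{Provable Trapping at Every Width}\label{sec:example}

Sufficiently wide two-layer networks have no spurious valleys \citep{venturi19}. One might therefore hope that SGD leaves every suboptimal level in a number of steps polynomial in $1/\eta$. The next theorem shows that this fails even for a well-specified model.

\paragraph{Setting:} The network is $f(s)=\omega+\sum_{j=1}^ma_j\tanh\langle w_j,s\rangle$ with $s\in\R^d$, and the sample loss is $\frac12(f(s)-y)^2$. The input $s$ is uniform on a finite set that contains $0$. The label is $y=f^\circ(s)\pm\sigma(s)$ with a fair random sign. Changing $\sigma(\cdot)$ changes $L$ only by an additive constant.

\begin{theorem}\label{thm:example}
Let $n=1+d+d(d+1)/2$. There are $n+1$ inputs, a target $f^\circ$, and a minimum $\theta^*$ of the one-neuron network with positive excess risk and a positive unit, such that the following hold.
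\begin{enumerate}
\item[(a)] The target is realized exactly at every width $m\ge n$.
\item[(b)] For a sufficiently large constant $\sigma$, the conclusions of Theorem~\ref{thm:trap} hold at every width $m\ge2$.
\item[(c)] Let $m=2$ and $\lambda^0\in\cP\setminus\{\lambda^\circ\}$. If $\sigma(0)$ alone is then increased sufficiently, the flow exits transversally, and SGD escapes in $\Theta(\eta^{-2})$ steps.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:example}. Part (c) shows that Condition~\ref{cond:noise} cannot be dropped. It also shows that no criterion based on $L$ alone determines the length of a Type I plateau.

\section{Conclusion and Future Work}

On a plateau of duplicated neurons, the noise of SGD produces a deterministic drift of the outgoing weights. This drift always ends a Type II plateau in $\Theta(\eta^{-2})$ steps when $\Sigma\succ0$. Under Condition~\ref{cond:noise}, it makes a Type I plateau exponentially long.

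Our results start near the plateau and do not say how likely a random initialization is to reach it. The constants in the probability bounds may depend on the width, and we do not know the best constant in Condition~\ref{cond:noise}. Nonsmooth activations and adaptive methods are also left open.

\appendix

\section{Geometry of the Plateau}\label{app:geometry}

We drop the subscript from $J_\lambda$, and from $S_u$, $a_u^*$, $g_u$, $\rho_u$ and $m_u$ when the unit is fixed.

Let $\psi_u(w)=\langle\partial_uF,\varphi_u(w,\omega;\xi)\rangle$, where $\partial_uF$ and $\omega$ are evaluated at the current parameter, and let $\bar\psi_u=\E\psi_u$. For $j\in I_u$,
\begin{align}\label{eq:grad}
\partial_{a_j}\ell=\psi_u(w_j),\qquad\nabla_{w_j}\ell=a_j\nabla\psi_u(w_j).
\end{align}
The same formulas hold in the narrow network. At $\theta^*$ they give $\bar\psi_u(w_u^*)=0$ and $\nabla\bar\psi_u(w_u^*)=0$, and by definition $S_u=a_u^*\nabla^2\bar\psi_u(w_u^*)$.

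\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) The networks at $x(\lambda)$ and $\theta^*$ have the same unit outputs, which gives the loss and the gradient.

For any smooth $\tilde\varphi$, the sum $\sum_{j\in I_u}a_j\tilde\varphi(w_j,\omega)$ at $x(\lambda)+z$ agrees to first order in $z$ with $a_u\tilde\varphi(w_u,\omega)$ at $\theta^*+Jz$. Apply this to $\varphi_u$ and $\partial_\omega\varphi_u$. It follows that the functions $\bar\psi_u$ and the $\omega$-gradients of the two networks agree to first order.

The derivative of the narrow gradient $a_u\nabla\bar\psi_u(w_u)$ in the direction $Jz$ is $(HJz)_{w_u}$. Moving the argument $w_u$ contributes $S(Jz)_{w_u}$, and moving the factor $a_u$ contributes zero. So the change of the function $\bar\psi_u$ contributes $g(z)$. Hence, at $x(\lambda)+z$,
\begin{align}\label{eq:psi}
a^*\nabla\bar\psi_u(w_u^*+v)=g(z)+Sv+O(|z|^2+|v|^2).
\end{align}
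By \eqref{eq:grad}, the $w_j$ block of $H_\lambda z$ is $\lambda_j(g(z)+Sv_j)$. Its $a_j$ and $\omega$ blocks are the $a_u$ and $\omega$ blocks of $HJz$, which equal those of $GJz$. This proves the formula for $H_\lambda$ on $N$. Both sides vanish on directions tangent to $\cM$.

(b) Let $\iota$ send a narrow direction to the wide direction with the same $\omega'$, with $a_j'=a_u'/m_u$ and with $w_j'=w_u'$. Then $J\iota=I$ and $R_\lambda\iota=J^\top\bigoplus_uS_u$, so
\begin{align}\label{eq:iota}
H_\lambda\iota=J^\top H .
\end{align}
If $z\in N$ and $H_\lambda z=0$, then $Jz=0$ by \eqref{eq:iota}, and hence $R_\lambda z=0$. So only the blocks $v_j$ with $\lambda_j=0$ can be nonzero. The converse is immediate.

(c) Put $y_j=v_j-\sum_{i\in I_u}\lambda_iv_i$. Then
\[
z^\top H_\lambda z=(Jz)^\top H(Jz)+\sum_u\sum_{j\in I_u}\lambda_jy_j^\top S_uy_j .
\]
Let $\lambda\in\cP$. For a positive unit, the inner sum is positive unless all $y_j$ vanish. For a negative unit, let $\lambda_1>1$ be the positive share and put $\|y\|^2=-y^\top Sy$. Since $\lambda_1y_1=\sum_{j\neq1}|\lambda_j|y_j$, Cauchy--Schwarz gives $\lambda_1^2\|y_1\|^2\le(\lambda_1-1)\sum_{j\ne1}|\lambda_j|\|y_j\|^2$. The inner sum is therefore at least $\lambda_1^{-1}\sum_{j\ne1}|\lambda_j|\|y_j\|^2$. So the form is positive unless $Jz=0$ and all $y_j=0$, which forces $z=0$.

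Finally, take two disjoint subsets of $I_u$ with total shares $p$ and $q$. Let $v_j=qy$ on the first and $v_j=-py$ on the second, and let all other blocks of $z$ vanish. Then $Jz=0$ and
\begin{align}\label{eq:twogroups}
z^\top H_\lambda z=pq(p+q)\,y^\top Sy .
\end{align}
If $\lambda\notin\overline\cP$, then either a positive unit has a share $p<0$, and we take $q=1-p$, or a negative unit has two shares $p,q>0$. In both cases \eqref{eq:twogroups} is negative for $y\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
By \eqref{eq:iota}, $\Sigma_\lambda=H_\lambda\tilde\Sigma H_\lambda$ with the constant matrix $\tilde\Sigma=\iota H^{-1}\Sigma H^{-1}\iota^\top$. On $\overline\cP$ we have $H_\lambda\succeq0$, so $\|H_\lambda e^{-tH_\lambda}\|\le\min(\|H_\lambda\|,1/t)$. Dominated convergence gives existence and continuity. The integrand vanishes on $\ker H_\lambda$, and integrating its derivative in $t$ gives $\cL_\lambda\Gamma_\lambda=\Sigma_\lambda$. On $\cP$ the operator $\cL_\lambda$ is invertible, which gives smoothness.
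\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $\delta=Pz$ and $\hat v=(v_i+v_j)/2$. Then $h_i-h_j=\delta^\top(g+S\hat v)$ and
\begin{align}\label{eq:PH}
PH_\lambda z=D(g+Sv_j)+\lambda_iS\delta=D(g+S\hat v)+\tfrac12(\lambda_i+\lambda_j)S\delta .
\end{align}
Therefore
\begin{align}\label{eq:quad}
z^\top\cL_\lambda(P^\top P)z=2D(h_i-h_j)+(\lambda_i+\lambda_j)\delta^\top S\delta .
\end{align}
Evaluate these quadratic forms on $\Gamma$. The left side becomes $\chi\tr(P\Sigma_\lambda P^\top)=\chi D^2\tr\Sigma_u$. The form $h_i-h_j$ becomes $-(a^*)^2(\dot\lambda_i-\dot\lambda_j)$. Rearranging gives \eqref{eq:pair}.
\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

For a compact set $K$ of shares, define the tube $\cT(K,r)=\{x(\lambda)+z:\lambda\in K,\ |z|\le r\}$. We always take $\eta\le r\le1$. We write $\Delta$ for the increment over one step, and $\E\Delta$ for its mean given the current iterate. By Lemma~\ref{lem:geometry}, on the tube
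\begin{align}\label{eq:stepz}
\Delta z=-\eta\big(J^\top\zeta+O(|z|)\big),\qquad \E\Delta z=-\eta\big(H_\lambda z+O(|z|^2)\big).
\end{align}
For two copies of a unit, $a^*\Delta D=-\eta(\psi_u(w_i)-\psi_u(w_j))$. Integrating \eqref{eq:psi} from $w_j$ to $w_i$, with $\delta=w_i-w_j$, gives
\begin{align}\label{eq:stepD}
\Delta D=O(\eta|\delta|),\qquad \E\Delta D=-\eta\,\frac{h_i-h_j}{(a^*)^2}+O(\eta|\delta||z|^2).
\end{align}
The implied constants depend on $K$ but not on $r$. We measure progress with the clock
\[
e_k=\eta|z_k|^2+\eta^2,\qquad\tau_{l,k}=\sum_{l\le p<k}e_p .
\]
A \emph{stay} in the tube is a pair $l\le k$ such that $x_l,\dots,x_{k-1}\in\cT(K,r)$.

\begin{lemma}[Concentration]\label{lem:conc}
Suppose a function $\Psi$ satisfies $|\Delta\Psi|^2\le C\eta e_k$ whenever $x_k\in\cT(K,r)$. For every $s>0$ there is $c>0$ such that, with overwhelming probability, all stays with $l\le e^{c/\eta}$ satisfy
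\[
\Big|\Psi(x_k)-\Psi(x_l)-\sum_{l\le p<k}\E\Delta\Psi(x_p)\Big|\le s(1+\tau_{l,k}).
\]
\end{lemma}

\begin{proof}
Fix $l$. Let $M_k$ be the sum over $l\le p<k$ of the centered increments, each multiplied by the indicator of $x_p\in\cT(K,r)$. With $t=2s/(C\eta)$, Hoeffding's lemma shows that $\exp(t(\pm M_k-s\tau_{l,k}))$ is a supermartingale. By Ville's inequality, it ever exceeds $e^{ts}$ with probability at most $e^{-2s^2/(C\eta)}$. Take a union bound over both signs and all $l\le e^{c/\eta}$, with $c$ small.
\end{proof}

The next lemma does not require $K\subset\cP$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $Y_\lambda$ be a symmetric operator on $N$ that is Lipschitz in $\lambda\in K$. There is $C$ independent of $r$, and $c>0$ depending on $r$, such that with overwhelming probability all stays with $l\le e^{c/\eta}$ satisfy
\begin{align}
\Big|\lambda^{(k)}-\lambda^{(l)}+\eta\sum_{l\le p<k}B_\lambda[z_pz_p^\top]\Big|&\le Cr(1+\tau_{l,k}),\label{eq:avg1}\\
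\Big|\sum_{l\le p<k}\big(\eta\,z_p^\top(\cL_\lambda Y_\lambda)z_p-\eta^2\tr(Y_\lambda\Sigma_\lambda)\big)\Big|&\le Cr(1+\tau_{l,k}).\label{eq:avg2}
\end{align}
In the sums, $\lambda$ stands for $\lambda^{(p)}$.
\end{lemma}

\begin{proof}
The shares of a unit sum to one, so \eqref{eq:stepD} gives $|\Delta\lambda|\le C\eta|z|$ and $\E\Delta\lambda=-\eta B_\lambda[zz^\top]+O(re_k)$. Extend $Y$ to a Lipschitz function of all shares, and let $\Psi=z^\top Y_\lambda z$. By \eqref{eq:stepz} and $\Delta Y=O(\eta|z|)$, we have $|\Delta\Psi|\le C\eta(|z|+\eta)$ and
\begin{align}\label{eq:ito}
\E\Delta\Psi=-\eta\,z^\top(\cL_\lambda Y_\lambda)z+\eta^2\tr(Y_\lambda\Sigma_\lambda)+O(re_k).
\end{align}
Apply Lemma~\ref{lem:conc} with $s=r$ to each share and to $\Psi$. At both ends of a nonempty stay, $|\Psi|\le Cr^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $K\subset\cP$ be a compact neighborhood of the trajectory. For the second claim, include a neighborhood of its limit. On $K$ we have $H_\lambda\succeq\mu I$ on $N$ for some $\mu>0$. Let $r$ be small, and suppose $|x_0-x(\lambda^0)|\le r/2$.

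\emph{Step 1: $|z_k|\le r$ as long as the shares stay in $K$ and $k\le e^{c/\eta}$.} By \eqref{eq:ito} with $Y=I$, we have $\E\Delta|z|^2\le-\mu e_k$ whenever $r/2\le|z_k|\le r$, provided $r$ and then $\eta$ are small. Suppose $k$ is the first step with $|z_k|>r$, and let $l-1$ be the last earlier step with $|z_{l-1}|\le r/2$. Lemma~\ref{lem:conc} with $s=\min(\mu,r^2/2)$ gives $|z_k|^2\le(r/2+C\eta)^2+r^2/2<r^2$, a contradiction.

\emph{Step 2: the shares follow $V$.} For small $r$, inequality \eqref{eq:avg2} with $Y=I$ gives $\tau_{l,k}\le C(1+\eta^2(k-l))$. Next, view $B_{\lambda,j}$ as a symmetric operator and take $Y_\lambda=\cL_\lambda^{-1}B_{\lambda,j}$. Then $\tr(Y_\lambda\Sigma_\lambda)=B_{\lambda,j}[\Gamma_\lambda]=-V_j(\lambda)$. Combining \eqref{eq:avg1} and \eqref{eq:avg2},
\[
\Big|\lambda^{(k)}-\lambda^{(l)}-\eta^2\sum_{l\le p<k}V(\lambda^{(p)})\Big|\le Cr\big(1+\eta^2(k-l)\big).
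\]
By Gr\"onwall's inequality, over any $\lceil T/\eta^2\rceil$ steps the shares stay within $C_Tr$ of the flow started at $\lambda^{(l)}$, as long as both remain in $K$. Taking $l=0$ and $r$ small proves the first claim.

\emph{Step 3: iteration.} Choose a closed ball around the stable zero, contained in its basin, such that trajectories from the ball stay in the interior of $K$ and their images in $\cM$ stay within $\eps/4$ of the image of the zero. Choose $T$ so that, from time $T$ on, these trajectories and $\lambda(t)$ lie in the concentric ball of half the radius. For $r$ small, Step 2 shows that every window of $\lceil T/\eta^2\rceil$ steps ends inside the ball. Induction over the windows gives \eqref{eq:track} for all $k\le e^{c/\eta}$.
\end{proof}

\section{Proofs for Type I Plateaus}\label{app:trap}

\subsection{Proof of Lemma~\ref{lem:equalize}}

Condition~\ref{cond:noise} implies $G\succeq0$. Put $Z=J^\top G^{1/2}$, so that $H_\lambda=R_\lambda+ZZ^\top$ and $\Sigma_\lambda\preceq\beta ZZ^\top$. The range of $Z$ lies in $N$, so $e^{-tH_\lambda}Z$ decays exponentially. By Plancherel's theorem,
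\[
\tr(SP\Gamma_\lambda P^\top)\le\frac\beta{2\pi}\int_\R\big\|S^{1/2}P(\ii\nu+H_\lambda)^{-1}Z\big\|_F^2\,d\nu .
\]
For $\nu\ne0$, let $M=Z^\top(\ii\nu+R_\lambda)^{-1}Z$. Since $R_\lambda\succeq0$, we have $M+M^*\succeq0$, and hence $\|(I+M)^{-1}\|\le1$. Moreover,
\[
(\ii\nu+H_\lambda)^{-1}Z=(\ii\nu+R_\lambda)^{-1}Z\,(I+M)^{-1},
\]
as one checks by multiplying by $\ii\nu+H_\lambda$. So replacing $H_\lambda$ with $R_\lambda$ can only increase the integrand.

Let $\Pi$ select the block $w_u$ of a narrow vector. Then
\begin{align*}
P(\ii\nu+R_\lambda)^{-1}Z&=\big[\lambda_i(\ii\nu+\lambda_iS)^{-1}-\lambda_j(\ii\nu+\lambda_jS)^{-1}\big]\Pi G^{1/2}\\
&=\ii\nu D\,(\ii\nu+\lambda_iS)^{-1}(\ii\nu+\lambda_jS)^{-1}\Pi G^{1/2}.
\end{align*}
For every eigenvalue $s>0$ of $S$,
\[
\frac1{2\pi}\int_\R\frac{s\nu^2\,d\nu}{(\nu^2+\lambda_i^2s^2)(\nu^2+\lambda_j^2s^2)}=\frac1{2(\lambda_i+\lambda_j)} .
\]
Summing over an eigenbasis of $S$ gives
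\begin{align}\label{eq:half}
(\lambda_i+\lambda_j)\tr(SP\Gamma_\lambda P^\top)\le\tfrac12\beta D^2\tr G_u .
\end{align}
Substituting this into \eqref{eq:pair} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:trap}}

\paragraph{Part (a).} Let $\lambda_j$ be a smallest share of its unit. Then $V_j\ge V_i$ for every $i$ in that unit. This follows from Lemma~\ref{lem:equalize} if $\lambda_i>\lambda_j$, and from symmetry if $\lambda_i=\lambda_j$. Since the $V_i$ sum to zero, $V_j\ge0$. So the smallest share never decreases, and $T^\dagger=\infty$.

By Lemma~\ref{lem:equalize}, every difference of shares contracts exponentially. Hence $\lambda^\circ$ is asymptotically stable and attracts all of $\cP$. Theorem~\ref{thm:flow} and the continuity of $L$ give (a). By decreasing $\eps$, we may also assume that on $\mathcal E$ the iterates stay in $\cT(K,r_1)$, where $K\subset\cP$ is a fixed compact set and $r_1$ is as small as we wish.

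\paragraph{Part (b).} Fix two copies $i,j$ of $u$. We build a Lyapunov function whose error terms vanish when the copies coincide. Put
\[
p=(\delta,Dz),\qquad \tilde e=\eta|p|^2+\eta^2D^2,\qquad \vartheta=D^2+|p|^2 .
\]
By \eqref{eq:grad}, $\Delta\delta=-\eta[Da^*\nabla\psi_u(w_j)+a_i(\nabla\psi_u(w_i)-\nabla\psi_u(w_j))]$. Together with \eqref{eq:psi}, \eqref{eq:stepz} and \eqref{eq:stepD}, this gives on the tube
\begin{align}\label{eq:stepp}
\Delta p=-\eta D\,\Xi\zeta+O(\eta|p|),\qquad\E\Delta p=-\eta Ap+O(\eta r_1|p|).
\end{align}
Here $\Xi\zeta=(\Pi\zeta,J^\top\zeta)$ and $A(\delta,y)=(\lambda_iS\delta+g(y)+Sv_j(y),\,H_\lambda y)$, where $v_j(y)$ is the $w_j$ block of $y\in N$. The operator $A$ is block triangular with positive eigenvalues.

Define the symmetric operator $\Theta$ by $p^\top\Theta p=(\lambda_i+\lambda_j)\delta^\top S\delta$, and let
\[
\tilde\Gamma=\int_0^\infty e^{-tA}\,\Xi\Sigma\Xi^\top e^{-tA^\top}dt .
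\]
By \eqref{eq:PH}, the subspace $\{(\delta,y):D\delta=Py\}$ is invariant under $A$, and it contains the range of $\Xi$. So for $D\neq0$, the $\delta$ block of $\tilde\Gamma$ is $P\Gamma_\lambda P^\top/D^2$. Now \eqref{eq:half} gives $\tr(\Theta\tilde\Gamma)\le\frac12\beta\tr G_u<\tr\Sigma_u$. By continuity this also holds for $D=0$.

Let $Y_\lambda\succ0$ solve $A^\top Y+YA=\Theta+\alpha I$. It is smooth in $\lambda$. For a small constant $\alpha>0$,
\[
\tr(Y_\lambda\Xi\Sigma\Xi^\top)=\tr((\Theta+\alpha I)\tilde\Gamma)\le\tr\Sigma_u-c\qquad\text{on }K .
\]
Put $W=p^\top Y_\lambda p$ and $Q=(a^*)^2D^2-|\delta|^2$. Use \eqref{eq:stepp}, \eqref{eq:stepD}, \eqref{eq:quad} and the bound $\eta^2|D||p|\le\sqrt\eta\,\tilde e$. Up to errors $O((r_1+\sqrt\eta)\tilde e)$, they give
\begin{align*}
\E\Delta W&=-\eta\,p^\top(\Theta+\alpha I)p+\eta^2D^2\tr(Y_\lambda\Xi\Sigma\Xi^\top),\\
\E\Delta Q&=\eta\,p^\top\Theta p-\eta^2D^2\tr\Sigma_u .
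\end{align*}
So for small $r_1$ and $\eta$, the sum $X=Q+W$ satisfies $-C\tilde e\le\E\Delta X\le-c\tilde e$.

The function $X$ need not be positive, so we pass to squares. We have $X=(a^*)^2D^2+O(|p|^2)$ and $c|p|^2\le W\le C|p|^2$. Hence
\[
X\,\E\Delta X\le(-cD^2+C|p|^2)\,\tilde e,\qquad W\,\E\Delta W\le(-c|p|^2+C\eta D^2)\,\tilde e .
\]
Also $|\Delta X|+|\Delta W|\le C\eta(|p|+\eta|D|)(|p|+|D|)$, so $|\Delta X|^2+|\Delta W|^2\le C\eta\vartheta\tilde e$. Let $\Psi=X^2+C_1W^2$ with $C_1$ a large constant. Then $c\vartheta^2\le\Psi\le C\vartheta^2$, and for small $\eta$,
\[
\E\Delta\Psi\le-c\,\vartheta\tilde e\le-c\eta^2\Psi .
\]
By induction, the expectation of $\Psi(x_k)$ on the event that $x_0,\dots,x_k$ lie in the tube is at most $C(1-c\eta^2)^k$. Since $|(a_i,w_i)-(a_j,w_j)|^2\le C\vartheta$, part (b) follows. \qed

\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}

We first describe all possible limits of SGD while it stays close to $\cM$, and show that they have bounded duration. We then deduce that SGD leaves a tube around $\cM$, and that the loss drops when it does.

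\subsection{Relaxed paths}

\begin{definition}
A \emph{relaxed path} on $[0,\bar\tau)$ consists of a locally Lipschitz curve $\lambda(\tau)$, and measurable $\chi(\tau)\ge0$ and $\Gamma(\tau)\succeq0$ on $N$, such that almost everywhere
\[
\chi+\tr\Gamma=1,\qquad\cL_\lambda\Gamma=\chi\Sigma_\lambda,\qquad\lambda'=-B_\lambda[\Gamma].
\]
Its \emph{duration} is $\int_0^{\bar\tau}\chi\,d\tau$.
\end{definition}

Inside $\cP$ we must have $\Gamma=\chi\Gamma_\lambda$. So there a relaxed path is the flow \eqref{eq:flow} at time $\int\chi$. Conversely, the flow can be reparametrized as a relaxed path.

\begin{lemma}\label{lem:relaxed}
Under the hypotheses of Theorem~\ref{thm:escape}, every relaxed path from $\lambda^0$ stays in a fixed compact set $K_0\subset\overline\cP$, has duration at most $T^+$, and has $\bar\tau<\infty$.
\end{lemma}

\begin{proof}
We use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they agree. In particular, with $Z_u=\{j\in I_u:\lambda_j=0\}$, we have almost everywhere
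\begin{align}\label{eq:zero}
B_{\lambda,j}[\Gamma]=0\qquad\text{for all }j\in Z_u .
\end{align}
For $z$ in the kernel of $H_\lambda$, Lemma~\ref{lem:geometry}(b) and \eqref{eq:B} give
\begin{align}\label{eq:kernel}
\sum_{j\in Z_u}B_{\lambda,j}[zz^\top]=\frac{1-|Z_u|/m_u}{2(a_u^*)^2}\sum_{j\in Z_u}v_j^\top S_uv_j .
\end{align}
Each $S_u$ is definite and $|Z_u|<m_u$. So every $\Gamma_0\succeq0$ supported on the kernel satisfies
\begin{align}\label{eq:kernelbound}
\tr\Gamma_0\le C\sum_u\Big|\sum_{j\in Z_u}B_{\lambda,j}[\Gamma_0]\Big| .
\end{align}

\emph{Step 1: $\chi>0$ almost everywhere.} If $\chi=0$, then $2\tr(H_\lambda\Gamma H_\lambda)=\tr(H_\lambda\cL_\lambda\Gamma)=0$, so $\Gamma$ is supported on the kernel. By \eqref{eq:zero} and \eqref{eq:kernelbound}, $\Gamma=0$. This contradicts $\chi+\tr\Gamma=1$.

\emph{Step 2: the path stays in $\overline\cP$.} Fix a time at which the equations hold and $\chi>0$. Let $N'\subset N$ consist of the vectors with $v_i=v_j$ whenever $i$ and $j$ are copies of one unit with equal shares. This subspace is invariant under $H_\lambda$.

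Suppose $z\in N'$ is an eigenvector with eigenvalue $\mu<0$. Then $2\mu\,z^\top\Gamma z=\chi(Jz)^\top\Sigma(Jz)$, and $\Sigma\succ0$ forces $Jz=0$. Thus $R_\lambda z=\mu z$, so only the blocks $v_j$ can be nonzero, and $\lambda_jS_uv_j=\mu v_j$. Within a unit, nonzero blocks with different shares are eigenvectors of $S_u$ with different eigenvalues, so they are linearly independent. Blocks with the same share are equal, and blocks with share zero vanish. Since $\sum_{j\in I_u}\lambda_jv_j=0$, all blocks vanish, a contradiction. Hence $H_\lambda\succeq0$ on $N'$.

Now apply \eqref{eq:twogroups} to subsets that are unions of classes of equal shares. It shows that a positive unit has no negative share, and that all positive shares of a negative unit are equal. Both conditions are closed, so they hold at all times. In particular, no share of a negative unit ever lies in $(0,1/m_u)$. By continuity, such a unit keeps exactly one positive share.

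\emph{Step 3: negative units.} Let $u$ be negative, with positive share $\lambda_1$. For $j\ne1$ we have $\lambda_1+\lambda_j\ge1$, so the last term of \eqref{eq:pair} is nonpositive and
\[
(\lambda_1-\lambda_j)'\le-\chi\rho(\lambda_1-\lambda_j).
\]
So the shares of $u$ stay bounded. The shares of positive units lie in simplices, and this gives $K_0$.

If $\lambda_i<\lambda_j\le0$, the last term of \eqref{eq:pair} is nonnegative, so $(\lambda_j-\lambda_i)'\ge-\chi\rho(\lambda_j-\lambda_i)$. Let $\mu=\max_{j\ne1}\lambda_j$, and let $j$ attain the maximum. We have shown that almost everywhere $\lambda_j'-\lambda_i'\ge\chi\rho(\lambda_i-\lambda_j)$ for every $i\in I_u$. In the case of a tie, both sides vanish. Summing over $i$ gives
\begin{align}\label{eq:mu}
m\mu'\ge\chi\rho(1-m\mu).
\end{align}
So $1-m\mu$ decays at least like $\exp(-\rho\int\chi)$. It stays at least $1$ by Step 2. This bounds the duration in case (a). Applied to the flow itself, it also gives $T^\dagger\le T^+<\infty$.

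\emph{Step 4: case (b).} On $\overline\cP$ we have $H_\lambda\succeq0$. Hence
\begin{align}\label{eq:split}
\Gamma=\chi\Gamma_\lambda+\Gamma_0,
\end{align}
where $\Gamma_0\succeq0$ is the compression of $\Gamma$ to the kernel. Suppose the duration exceeds $T^\dagger$. Then the path reaches the boundary point $\lambda(T^\dagger)$ and continues. This point exists because the flow stays in $K_0$, where $V$ is bounded.

If all units are negative, then $\mu=0$ there for some unit. By \eqref{eq:mu} and Step 1, $\mu$ then becomes positive, contradicting Step 2.

If the exit is transversal through $\lambda_j=0$ with $j\in I_u$, let $\varsigma=\pm1$ be the sign of $S_u$. Near the exit point, $\varsigma\lambda_j\ge0$ on $\overline\cP$, and $\varsigma V_j<0$ by continuity. By \eqref{eq:split} and \eqref{eq:kernel},
\[
\varsigma\lambda_j'=\chi\,\varsigma V_j-\varsigma B_{\lambda,j}[\Gamma_0]<0 .
\]
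So the path leaves $\overline\cP$, again a contradiction.

\emph{Step 5: $\bar\tau<\infty$.} By Lemma~\ref{lem:gamma}, $\Gamma_\lambda$ is bounded on $K_0$. So \eqref{eq:zero}, \eqref{eq:kernelbound} and \eqref{eq:split} give $\tr\Gamma_0\le C\chi$. Hence $1=\chi+\tr\Gamma\le C\chi$, and $\bar\tau\le CT^+$.
\end{proof}

\subsection{Leaving the tube}

Let $K$ be the closed $1$-neighborhood of $K_0$. For $r>0$, let $k^*$ be the first step at which $x_k\notin\cT(K,r)$ or $\eta^2k\ge T^++\eps/2$.

\begin{lemma}\label{lem:exit}
For all sufficiently small $r$, if $|x_0-x(\lambda^0)|\le r$, then $|z_{k^*}|>r$ with overwhelming probability.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:avg} with $l=0$ and with $Y$ running through a basis of constant operators. We show that, for small $r$ and $\eta\le r$, every trajectory that satisfies these inequalities has $|z_{k^*}|>r$.

Otherwise there is a sequence of such trajectories with $r\to0$ and $|z_{k^*}|\le r$. For each of them and each $k<k^*$, define on $[\tau_{0,k},\tau_{0,k+1})$ the step functions
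\[
\lambda=\lambda^{(k)},\qquad\chi=\eta^2/e_k,\qquad\Gamma=\eta z_kz_k^\top/e_k .
\]
They satisfy $\chi+\tr\Gamma=1$. After $\tau_{0,k^*}$, put $\lambda=\lambda^{(k^*)}$, $\chi=0$ and $\Gamma=0$. Since $e_k\le 2r^2$, inequalities \eqref{eq:avg1} and \eqref{eq:avg2} say that
\[
\lambda(\tau)-\lambda^0+\int_0^\tau B_\lambda[\Gamma]\to0,\qquad\int_0^\tau(\cL_\lambda\Gamma-\chi\Sigma_\lambda)\to0,
\]
locally uniformly in $\tau$.

The integrands are bounded. So along a subsequence, $\lambda$ converges locally uniformly, $(\chi,\Gamma)$ converges weak-$*$ in $L^\infty$, and $\tau_{0,k^*}\to\bar\tau\in[0,\infty]$. The equations are linear in $(\chi,\Gamma)$ with coefficients continuous in $\lambda$. Hence the limit is a relaxed path on $[0,\bar\tau)$, and $\bar\tau<\infty$ by Lemma~\ref{lem:relaxed}.

It follows that $\eta^2k^*=\int\chi$ converges to a number at most $T^+$, and that $\lambda^{(k^*)}$ converges to a point of $K_0$. So eventually none of the stopping conditions holds at $k^*$, a contradiction.
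\end{proof}

\subsection{The drop of the loss}

We first check that for small $r_0$, all critical points of $L$ in $\cT(K,r_0)$ lie in $\cM$. At such a point, $\bar\psi_u$ is strictly convex or strictly concave on a fixed ball around $w_u^*$. Some copy $i$ of $u$ has $a_i\ne0$, so $\nabla\bar\psi_u(w_i)=0$ by \eqref{eq:grad}. Also $\bar\psi_u(w_j)=0$ for all $j\in I_u$, and therefore $w_j=w_i$. Merging the copies gives a critical point of $L_0$ near $\theta^*$. It equals $\theta^*$ because $H\succ0$.

Fix such an $r_0$, small enough for Lemma~\ref{lem:exit}, and define $k^*$ with radius $r_0$. For $0<r<r_0$, let $b(r)>0$ be the minimum of $|\nabla L|^2$ on the part of $\cT(K,r_0)$ where $|z|\ge r$.

Let $r<r_0/4$ and $|x_0-x(\lambda^0)|\le r$. With overwhelming probability $|z_{k^*}|>r_0$. Let $l-1$ be the last step before $k^*$ with $|z_{l-1}|\le r$. On the tube,
\[
\E\Delta L\le-\eta|\nabla L|^2+C\eta^2,\qquad|\Delta L|^2\le C\eta e_k .
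\]
Apply Lemma~\ref{lem:conc} to $L$ with $s=\min(r^2,b(r)/4)$. For small $\eta$ it gives
\[
L(x_{k^*})\le L^*+Cr^2-\frac\eta2\sum_{l\le p<k^*}|\nabla L(x_p)|^2 .
\]
At least $cr_0/\eta$ of these steps have $|z_p|\ge r_0/2$. So the subtracted term is at least $cr_0b(r_0/2)/2=:2\gamma$, which does not depend on $r$. For $r$ small we obtain $L(x_{k^*})\le L^*-\gamma$, and hence $\eta^2k_\gamma\le T^++\eps$.

For the lower bound we may assume $\eps<T^\dagger$. Apply Theorem~\ref{thm:flow} with $T=T^\dagger-\eps$, and with a tolerance so small that \eqref{eq:track} implies $L(x_k)>L^*-\gamma$. Decreasing $r$ once more completes the proof. \qed

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

Write $s_1,\dots,s_d$ for the coordinates of the input. Let $\theta^*$ have $\omega^*=0$, $a^*=1$ and $w^*=(1,0,\dots,0)$. The $n$ functions
\[
\tanh(s_1),\qquad s_p\tanh'(s_1),\qquad s_ps_q\tanh''(s_1)\quad(p\le q)
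\]
are linearly independent on $\{s_1>0\}$. To see this, restrict a vanishing combination to a ray $s=ty$ with $y_1>0$, and let $t\to\infty$. The coefficient of $\tanh$ must vanish. After division by $\tanh'(ty_1)$, the rest has the form $t\langle b,y\rangle-2t^2(y^\top Ay)\tanh(ty_1)$ with $A$ symmetric. So $y^\top Ay=\langle b,y\rangle=0$ on an open set, and all coefficients vanish.

Choose $n$ inputs in $\{s_1>0\}$ on which these functions are independent, and add the input $0$. Together with the constant function, they form a basis of the functions on the $n+1$ inputs. So there is a function $\varrho$ on the inputs with
\[
\E\varrho=0,\quad\E[\varrho\tanh(s_1)]=0,\quad\E[\varrho\,s\tanh'(s_1)]=0,\quad\E[\varrho\,ss^\top\tanh''(s_1)]=I .
\]
Put $f^\circ=\tanh(s_1)-\varrho$. Then $\theta^*$ is critical, $S=I$, and $G=\E[\nabla f\nabla f^\top]\succ0$. Hence $H\succ0$ and the unit is positive. The excess risk of $\theta^*$ is $\frac12\E\varrho^2>0$.

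(a) On the $n$ nonzero inputs, the span of the functions $\tanh\langle w,\cdot\rangle$ is closed, so it contains their derivatives in $w$. It is therefore all of $\R^n$. So $n$ neurons and the bias can realize any target.

(b) If $\sigma>\max|\varrho|$, then Condition~\ref{cond:noise} holds by \eqref{eq:regression}. The condition does not depend on $m$.

(c) Increasing $\sigma(0)$ adds $t\,e_\omega e_\omega^\top$ to $\Sigma\succ0$, where $e_\omega$ is the bias direction and $t$ can be arbitrarily large. The field $V$ is linear in $\Sigma$, so it becomes $V^0+tV^1$, where $V^1$ corresponds to the covariance $e_\omega e_\omega^\top$.

For that covariance $\Sigma_u=0$. So \eqref{eq:pair} gives, on $\overline\cP$,
\[
D(V_1^1-V_2^1)=\frac12\int_0^\infty\big|Pe^{-t'H_\lambda}J^\top e_\omega\big|^2\,dt' .
\]
By \eqref{eq:PH}, $PH_\lambda J^\top e_\omega=D\,\E[s\tanh'(s_1)]$. The first coordinate of this expectation is positive. So the integral is positive whenever $D\ne0$, including at the endpoints.

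By continuity and compactness, for large $t$ the field $V$ points strictly outward on the closed segment from $\lambda^0$ to the nearer endpoint. The flow therefore exits transversally, and Theorem~\ref{thm:escape}(b) applies. \qed

\end{document}
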